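# TWO METHODS FOR MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES THAT USE ONLY THE PROJECTED GRADIENT MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality on a closed convex set $C\subseteq\mathbb R^n$ with a monotone, $L$-Lipschitz mapping $F$. The iterates of the projected gradient mapping $S=P_C(I-\tau F)$ can diverge for every $\tau>0$. The usual remedies are an extragradient step or the assumption of inverse strong monotonicity. We show that neither is needed: values of $S$, for one fixed $\tau$, and convex combinations suffice. First, let $p$ be a non-constant polynomial with non-negative coefficients and $p(1)=1$, and let $\alpha\in(0,1]$. The iteration of $(1-\alpha)I+\alpha p(S)$ converges for sufficiently small $\tau L$ if $\alpha<p''(1)/p'(1)^2$, and it can diverge if $\alpha>p''(1)/p'(1)^2$. For the relaxed $m$-step projection method, also called Lookahead, the exact range is $\alpha<1-1/m$. Second, for every $\tau>0$ we give an anchored method that converges to a solution with $\|x^k-Sx^k\|=O(1/k)$. This order is optimal among dimension-free bounds for deterministic methods.

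**Keywords.** Extragradient method; Lookahead; Optimal rate; Projected gradient mapping; Relaxed perturbed method; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 47J26, 65K15.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $F:C\to\mathbb R^n$. The Variational Inequality Problem (VIP) asks for a point $z$ with

$$z\in C\quad\text{and}\quad\langle F(z),x-z\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

We assume throughout that $F$ is monotone and $L$-Lipschitz and that the solution set $\mathrm{Sol}(F,C)$ is non-empty. For every $\tau>0$, the solutions are the fixed points of the *projected gradient mapping*

$$S:=P_C(I-\tau F).\tag{1.2}$$

The iterates of $S$ need not converge. Korpelevich's extragradient method [12] repairs this with the step

$$y^k=Sx^k,\qquad x^{k+1}=P_C(x^k-\tau F(y^k)).\tag{1.3}$$

The second half of (1.3) is not an evaluation of $S$, since it combines one point with the value of $F$ at another. The methods of Tseng [19] and of Malitsky and Tam [14] also use $F$ and $P_C$ separately.

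Continuing work of Censor, Gibali and Reich [3], Gibali [8] studied relaxed methods that project onto subsets $C_k$ approximating $C$. His second method is built on Noor's two-step iteration [16]:

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_k\,[P_{C_k}(I-\tau F)]^2(x^k).\tag{1.4}$$

An example of Byrne in [8] shows that the iterates of $S^2$ diverge when $F$ is a plane rotation. Gibali concludes that this variant needs inverse strong monotonicity, and obtains convergence under that assumption. This leaves a basic question. Can every monotone Lipschitz VIP be solved by evaluating $S$, with one fixed $\tau$, and averaging the results? If so, how quickly?

We answer both parts.

**(A) A threshold for relaxation** (Theorem 3.1 and Corollary 3.1). Let $p(s)=\sum_j a_js^j$ be non-constant, with $a_j\ge0$ and $p(1)=1$, and let $\alpha\in(0,1]$. The iteration of $(1-\alpha)I+\alpha\sum_ja_jS^j$ solves (1.1) for small $\tau L$ if $\alpha<p''(1)/p'(1)^2$. If the inequality is reversed, it can fail however small $\tau L$ is. Summable perturbations of the set are allowed. In particular, for bounded $C$, inverse strong monotonicity can be removed from [8, Theorem 4.1] when $\alpha_k\le\frac12-8\tau L$, and the number $\frac12$ cannot be increased.

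**(B) The optimal rate** (Theorem 4.1). For every $\tau>0$, an anchored two-step method converges to a solution, and $\|x^k-Sx^k\|=O(1/k)$ with an explicit dimension-free constant. Deterministic methods with separate access to $F$ and $P_C$ cannot improve this order.

We now describe the closest earlier work. The relaxed iteration of $S^m$ is the Lookahead method [22], applied to games in [4]. For unconstrained bilinear games it is analyzed in [9, 18], and there the bound $\alpha<1-1/m$ is a linear stability condition. Pethick, Xie and Cevher [17] prove global convergence for $m=2$ without constraints, for a class containing the monotone Lipschitz mappings. With constraints, they either assume inverse strong monotonicity or replace the inner steps by steps of extragradient type.

Bruck's ergodic method [1] averages projected steps, but with vanishing step sizes. The rate $O(1/k)$ is known for anchored extragradient methods [21, 13, 2], which use $F$ and $P_C$ separately when there are constraints. For general expansive mappings, finding approximate fixed points from evaluations is intractable; see Diakonikolas [5] for this and for other tractable classes.

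Our second method borrows anchoring from Halpern [10] and the nested two-step form from Ishikawa [11]. The pattern of its weights and potential comes from [21, 13]. We also use Fukushima's regularized gap function [7]. Adding a gap term to the squared distance is a known device for the flow $\dot x=Sx-x$; see [20].

Constraints cause the main difficulty. A step of our first method can increase the distance to a solution (Example 2.1), and result (A) becomes false if $P_C$ is replaced by the resolvent of a general maximal monotone operator (Remark 3.2).

Section 2 collects the estimates we need. Sections 3 and 4 present the two algorithms and prove (A) and (B).

## 2. Preliminaries

The following conditions are in force throughout.

**Condition 2.1.** $\mathrm{Sol}(F,C)\neq\emptyset$.

**Condition 2.2.** There is $L>0$ such that, for all $x,u\in C$,
$$\langle F(x)-F(u),x-u\rangle\ge0,\qquad\|F(x)-F(u)\|\le L\|x-u\|.$$

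The set $\mathrm{Sol}(F,C)$ is then closed and convex; see [6]. We write
$$B:=\tau F,\qquad \ell:=\tau L,\qquad\Lambda:=\sqrt{1+\ell^2}.$$

**Definition 2.1.** For $x\in C$ and $q\in\mathbb R^n$, put
$$e(x):=x-Sx,\qquad \nu(x):=e(x)-Bx,\qquad D(q;x):=\langle\nu(x),Sx-q\rangle,$$
$$g(x):=\langle Bx,e(x)\rangle-\tfrac12\|e(x)\|^2 .$$

The function $g$ is the regularized gap function of [7]. The function $D(\cdot\,;x)$ is affine. Since $\nu(x)=(x-Bx)-P_C(x-Bx)$ is normal to $C$ at $Sx$,

$$D(q;x)\ge0,\qquad\forall q,x\in C.\tag{2.1}$$

**Lemma 2.1.** *Let $x,u\in C$, $q\in\mathbb R^n$ and $z\in\mathrm{Sol}(F,C)$. Then:*

(i) $\|Sx-Su\|^2+2D(Su;x)+2D(Sx;u)+\|\nu(x)-\nu(u)\|^2\le\Lambda^2\|x-u\|^2$. *In particular, $S$ and $\nu$ are $\Lambda$-Lipschitz.*

(ii) $D(q;z)=\langle Bz,q-z\rangle$ *and* $\langle e(x),x-z\rangle\ge D(x;z)-D(x;x)$.

(iii) $D(q;x)\le D(q;u)+\|\nu(x)-\nu(u)\|\,\|Sx-q\|$.

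(iv) $g(x)-\langle Bx,x-q\rangle+\frac12\|x-q\|^2=\frac12\|Sx-q\|^2+D(q;x)$. *In particular,* $g(x)=\frac12\|e(x)\|^2+D(x;x)$.

*Proof.* (i) We have $D(Su;x)+D(Sx;u)=\langle\nu(x)-\nu(u),Sx-Su\rangle$. Hence the left side equals $\|(x-u)-(Bx-Bu)\|^2$, and Condition 2.2 applies.

(ii) The identity holds because $Sz=z$ and $\nu(z)=-Bz$. Moreover,
$$\langle e(x),x-z\rangle=\langle Bx,x-z\rangle+D(z;x)-D(x;x).$$
Here $\langle Bx,x-z\rangle\ge D(x;z)$ by monotonicity, and $D(z;x)\ge0$.

(iii) Apply (2.1) to the identity $D(q;x)-D(q;u)=\langle\nu(x)-\nu(u),Sx-q\rangle-D(Sx;u)$.

(iv) Substitute $x-q=e(x)+(Sx-q)$ and expand. □

The next lemma will identify the limit of the second algorithm.

**Lemma 2.2.** *Let $a\in C$. The function $z\mapsto\frac12\|z-a\|^2-D(a;z)$ has a unique minimizer $z^*$ on $\mathrm{Sol}(F,C)$, and*

$$D(a;z)-D(a;z^*)\le\langle z^*-a,z-z^*\rangle,\qquad\forall z\in\mathrm{Sol}(F,C).\tag{2.2}$$

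*Proof.* Let $z_1,z_2$ be solutions. The numbers $\langle Bz_1,z_2-z_1\rangle$ and $\langle Bz_2,z_1-z_2\rangle$ are non-negative, and their sum is non-positive by monotonicity. So both vanish.

Let $z=\lambda_1z_1+\lambda_2z_2$ be a convex combination, and let $q=z+s(a-z)$ with $0<s<1$. Then
$$\langle Bq,q-z_i\rangle\ge\langle Bz_i,q-z_i\rangle=sD(a;z_i),\qquad i=1,2.$$
Averaging and dividing by $s$ gives $\langle Bq,a-z\rangle\ge\sum_i\lambda_iD(a;z_i)$. Letting $s\to0$ shows that $D(a;\cdot)$ is concave on $\mathrm{Sol}(F,C)$.

The function in the statement is therefore continuous and strongly convex on a closed convex set, so it has a unique minimizer $z^*$. To obtain (2.2), compare its values at $z^*$ and $z^*+s(z-z^*)$, use concavity, divide by $s$ and let $s\to0$. □

**Example 2.1.** Let $C=\{(s,r)\in\mathbb R^2: r\ge0\}$ and $B(s,r)=\ell(-r,s)$. Every point $(s,0)$ with $s\ge0$ is a solution. Take $x=(s,1)$ with $\ell s>1$. Then $S^jx=(s+\ell,0)$ for all $j\ge1$, and $\langle x-S^jx,x\rangle=1-\ell s<0$.

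Thus every convex combination of $x,Sx,S^2x,\dots$ other than $x$ is farther from the solution $0$ than $x$ is. In particular, $I-S$ is not monotone. Convergence theorems for quasi-nonexpansive or pseudo-contractive mappings therefore do not apply.

## 3. The relaxed perturbed multi-step algorithm

Fix a polynomial $p(s)=\sum_{j=0}^ma_js^j$ with $m\ge1$, $a_j\ge0$, $a_m>0$ and $p(1)=1$. Put
$$\alpha^*:=\frac{p''(1)}{p'(1)^2}.$$
Let $C_k\subseteq C$ be non-empty, closed and convex, and define
$$S_k:=P_{C_k}(I-\tau F),\qquad T:=\sum_{j=0}^ma_jS^j,\qquad T_k:=\sum_{j=0}^ma_jS_k^j,$$
where powers denote composition.

**Algorithm 3.1. The relaxed perturbed multi-step algorithm**

**Step 0:** Choose $x^0\in C$, $\tau>0$ and $\{\alpha_k\}\subset(0,1]$. Let $k=0$.

**Step 1:** Compute
$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kT_kx^k.\tag{3.1}$$

**Step 2:** Increase $k$ by one and repeat Step 1.

The choice $p(s)=s^2$ gives (1.4). We impose the following condition on the sets.

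**Condition 3.1.** There is a bounded sequence $\delta_k\ge0$ with $\sum_k\alpha_k\delta_k<\infty$ such that $\|S_kx-Sx\|\le\delta_k(1+\|x\|)$ for all $x\in C$.

**Remark 3.1.** This holds if $C_k=C$. For bounded $C$ it follows from the hypothesis of [8], namely $\sum_k\alpha_kd_\gamma(C_k,C)<\infty$ for all $\gamma$, where $d_\gamma(C_k,C)=\sup_{\|u\|\le\gamma}\|P_{C_k}u-P_Cu\|$. Indeed, take $\delta_k=d_\gamma(C_k,C)$ with $\gamma=\max_{x\in C}\|x-Bx\|$. The sets need not be nested.

### 3.1. Convergence of the relaxed perturbed multi-step algorithm

For $1\le j\le m$ let $A_j:=a_j+\dots+a_m>0$. Then
$$\mu:=\sum_jA_j=p'(1),\qquad\sum_j(j-1)A_j=\tfrac12p''(1).$$
With a point $x\in C$ we associate $y_j:=S^jx$ for $0\le j\le m$, and
$$e_j:=y_{j-1}-y_j,\qquad\nu_j:=\nu(y_{j-1}),\qquad Q_j:=D(x;y_{j-1}),\qquad d=d(x):=x-Tx=\sum_jA_je_j .$$
We have $\|e_{j+1}\|\le\Lambda\|e_j\|$ and $\langle\nu_j,e_j\rangle=-D(y_{j-1};y_{j-1})\le0$. Since $\nu_j=e_j-By_{j-1}$,

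$$\|(\nu_j-\nu_i)-(e_j-e_i)\|\le\ell\sum_{h=j}^{i-1}\|e_h\|,\qquad j\le i.\tag{3.2}$$

Given $\alpha\in(0,1]$, primes denote the same quantities for the point $x':=x-\alpha d\in C$. Define $\rho\ge0$ by $\rho^2=\sum_j\|\nu_j-\nu_j'\|^2$.

**Lemma 3.1.** *For $z\in\mathrm{Sol}(F,C)$ and $1\le j\le r\le m$,*

$$\sum_{i=j}^r\langle\nu_j-\nu_i,e_i\rangle\ge0,\tag{3.3}$$

$$\langle d,x-z\rangle\ge\sum_jA_j\langle\nu_j,e_j\rangle+\sum_{i<j}A_j\langle e_i,e_j\rangle,\tag{3.4}$$

$$\|d'\|^2\le\big(1+\alpha(\Lambda^{2m}-1)\big)\|d\|^2-\frac{a_m}{\alpha}\rho^2.\tag{3.5}$$

*Proof.* The sum in (3.3) equals $\langle\nu_j,y_j-y_r\rangle-\sum_{i=j+1}^r\langle\nu_i,e_i\rangle$, which is non-negative by (2.1).

For (3.4), write $x-z=(y_{j-1}-z)+\sum_{i<j}e_i$. Lemma 2.1(ii) gives $\langle e_j,y_{j-1}-z\rangle\ge\langle\nu_j,e_j\rangle$. Multiply by $A_j$ and sum.

Induction with Lemma 2.1(i) gives
$$\|y_r-y_r'\|^2+\sum_{j\le r}\|\nu_j-\nu_j'\|^2\le\Lambda^{2r}\alpha^2\|d\|^2,\qquad 0\le r\le m.$$
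By convexity, $\|Tx-Tx'\|^2\le\Lambda^{2m}\alpha^2\|d\|^2-a_m\rho^2$. Finally, $d'=(1-\alpha)d+(Tx-Tx')$, so
$$\|d'\|^2\le(1-\alpha)\|d\|^2+\alpha^{-1}\|Tx-Tx'\|^2.$$
This proves (3.5). □

In place of the squared distance to a solution, we use the following function.

**Proposition 3.1.** *Let $\bar\alpha\in(0,1]$ and $\bar\alpha<\alpha^*$. There is $\ell_0>0$, depending only on $p$ and $\bar\alpha$, such that the following holds when $\ell\le\ell_0$.*

*We have $\|e(x)\|\le(2/A_1)\|d(x)\|$ on $C$. Moreover, there are $\kappa>0$ and a linear combination $H$ of the functions $Q_1,\dots,Q_m,\|d\|^2$ such that $H\ge0$ on $C$ and $V_z(x):=\frac12\|x-z\|^2+H(x)$ satisfies*

$$V_z(x-\alpha d(x))\le V_z(x)-\kappa\alpha\|d(x)\|^2\tag{3.6}$$

*for all $x\in C$, $z\in\mathrm{Sol}(F,C)$ and $\alpha\in(0,\bar\alpha]$.*

*Proof.* Assume $\ell\le1$ and put $\kappa=(\alpha^*-\bar\alpha)/6$. All constants implied by $O(\cdot)$ depend only on $p$ and $\bar\alpha$.

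*Step 1: the spread of the inner steps.* By (3.2), $\nu_j-\nu_i=e_j-e_i+O(\ell\|e_1\|)$. Take $j=1$ in (3.3), multiply by $a_r$ and sum over $r$. We get $\sum_iA_i\langle\nu_1-\nu_i,e_i\rangle\ge0$, and hence

$$\sum_iA_i\|e_i\|^2\le\langle e_1,d\rangle+O(\ell)\|e_1\|^2.\tag{3.7}$$

For small $\ell$ this yields $\|e_1\|\le(2/A_1)\|d\|$, which is the first assertion. Consequently all $e_j$ and all $\nu_j-\nu_i$ are $O(\|d\|)$.

Put
$$f_j=e_j-d/\mu,\qquad\Phi=\sum_jA_j\|f_j\|^2,\qquad\bar\nu=\mu^{-1}\sum_jA_j\nu_j.$$
Then $\nu_1-\bar\nu=f_1+O(\ell\|d\|)$ and $\Phi=\sum_jA_j\|e_j\|^2-\|d\|^2/\mu$. Thus (3.7) gives

$$\Phi\le\langle\nu_1-\bar\nu,d\rangle+O(\ell)\|d\|^2.\tag{3.8}$$

*Step 2: the distance to a solution.* Since $\|f_j\|=O(\sqrt\Phi)$, the two sums in (3.4) are
$$\sum_jA_j\langle\nu_j,e_j\rangle=\langle\nu_1,d\rangle+O\big(\sqrt\Phi\,\|d\|+\ell\|d\|^2\big),$$
$$\sum_{i<j}A_j\langle e_i,e_j\rangle=\tfrac12\alpha^*\|d\|^2+O\big(\sqrt\Phi\,\|d\|\big).$$
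By Young's inequality, the terms containing $\sqrt\Phi$ are together at most $\kappa\|d\|^2+M\Phi$ in absolute value, where $M>0$ depends only on $p$ and $\bar\alpha$.

Let $c_1=1-M+MA_1/\mu$, and let $c_j=MA_j/\mu$ for $j\ge2$. Then $\sum_jc_j=1$ and $\sum_jc_j\nu_j=\nu_1-M(\nu_1-\bar\nu)$. From (3.8) we obtain

$$\langle d,x-z\rangle\ge\big(\tfrac12\alpha^*-\kappa-O(\ell)\big)\|d\|^2+\sum_jc_j\langle\nu_j,d\rangle.\tag{3.9}$$

*Step 3: the correction term.* Define
$$H=\sum_jc_jQ_j+\ell^{-1}\|d\|^2.$$
Lemma 2.1(iii), applied in both directions, gives $Q_j-Q_1=O(\|d\|^2)$. Hence $H\ge Q_1+(\ell^{-1}-O(1))\|d\|^2\ge0$ for small $\ell$.

By (3.5), $\|d'\|=O(\|d\|)$, so both $y_j-x'$ and $y_j'-x'$ are $O(\|d\|)$. Also $D(x';y_{j-1})=Q_j+\alpha\langle\nu_j,d\rangle$. Applying Lemma 2.1(iii) in both directions again, we find
$$Q_j'=Q_j+\alpha\langle\nu_j,d\rangle+O(\rho\|d\|).$$
Since $\Lambda^{2m}-1=O(\ell^2)$, inequality (3.5) now gives
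$$H(x')-H(x)\le\alpha\sum_jc_j\langle\nu_j,d\rangle+O(\rho\|d\|)-\frac{a_m}{\alpha\ell}\rho^2+O(\alpha\ell)\|d\|^2.$$
By Young's inequality, the two terms containing $\rho$ add up to at most $O(\alpha\ell)\|d\|^2$.

Finally, $\frac12\|x'-z\|^2-\frac12\|x-z\|^2=-\alpha\langle d,x-z\rangle+\frac12\alpha^2\|d\|^2$. When we add this and use (3.9), the terms $\langle\nu_j,d\rangle$ cancel. What remains is
$$V_z(x')-V_z(x)\le-\alpha\big(2\kappa-O(\ell)\big)\|d\|^2,$$
which proves (3.6) for small $\ell$. □

For a pure power the step size bound can be made explicit.

**Proposition 3.2.** *If $p(s)=s^m$ with $m\ge2$, then $\alpha^*=1-1/m$, and Proposition 3.1 holds with $\ell_0=(\alpha^*-\bar\alpha)/(4m)$.*

*Proof.* Here all $A_j=1$. Put $\eta=m\ell<\frac14$ and $E=\sum_j\|e_j\|^2$. Note that $\Lambda^{2m}\le \exp(\eta^2/m)\le1+\eta^2$.

Sum (3.3), with $r=m$, over $j$ and use (3.2). This gives
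$$\|d\|^2=E+2\sum_{j<i}\langle e_j,e_i\rangle\ge\sum_i(2i-1)\|e_i\|^2-2\ell\sum_{h<i}h\|e_h\|\|e_i\|.$$
For $h<i$ we have $2h\|e_h\|\|e_i\|\le h\|e_h\|^2+i\|e_i\|^2$. Therefore

$$\|d\|^2\ge(1-\eta)\sum_ii\|e_i\|^2\ge\tfrac34E,\tag{3.10}$$

and in particular $\|e_1\|\le2\|d\|$.

The second sum in (3.4) equals $\frac12(\|d\|^2-E)$. For the first sum, $\langle\nu_m,d\rangle=-Q_m$ and (3.2) give
$$\sum_j\langle\nu_j,e_j\rangle\ge-Q_m+E-\langle e_m,d\rangle-\ell\sum_{j\le h<m}\|e_j\|\|e_h\|.$$
The last sum is at most $mE/2$. Moreover,
$$\langle e_m,d\rangle\le\frac m2\|e_m\|^2+\frac{\|d\|^2}{2m}\le\frac{1+\eta^2}2E+\frac{\|d\|^2}{2m}.$$
Together with (3.10), these estimates yield

$$\langle d,x-z\rangle\ge\frac{\alpha^*}2\|d\|^2-\frac{\eta+\eta^2}2E-Q_m\ge\Big(\frac{\alpha^*}2-\frac56\eta\Big)\|d\|^2-Q_m.\tag{3.11}$$

Take $H=Q_m+\|d\|^2/(2\eta)\ge0$. By Lemma 2.1(iii),
$$Q_m'\le(1-\alpha)Q_m+\rho\|d'\|\le(1-\alpha)Q_m+\frac{\rho^2}{2\alpha\eta}+\frac{\alpha\eta}2\|d'\|^2.$$
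By (3.5), $\|d'\|^2\le(1+\alpha\eta^2)\|d\|^2-\rho^2/\alpha$. Hence
$$H(x')\le H(x)-\alpha Q_m+\tfrac{33}{32}\alpha\eta\|d\|^2.$$
Combine this with (3.11). Since $\frac12(\alpha^*-\alpha)\ge2\eta$ and $\frac56+\frac{33}{32}<\frac{15}8$, we obtain (3.6) with $\kappa=\eta/8$. □

We can now prove the first main result.

**Theorem 3.1.** *Assume Conditions 2.1, 2.2 and 3.1. Let $0<\alpha_k\le\bar\alpha\le1$, where $\bar\alpha<\alpha^*$, and let $\sum_k\alpha_k=\infty$. If $\tau L\le\ell_0$, with $\ell_0=\ell_0(p,\bar\alpha)$ from Proposition 3.1, then every sequence generated by Algorithm 3.1 converges to a point of $\mathrm{Sol}(F,C)$. For $p(s)=s^m$, the step size is small enough if*

$$\bar\alpha+4m\tau L\le1-\frac1m.\tag{3.12}$$

*Proof.* Fix a solution $z$. Below, $M_1,M_2,M_3$ are constants independent of $k$. The function $V_z$ is a linear combination of inner products of Lipschitz mappings, so
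$$|V_z(x)-V_z(u)|\le M_1(1+\|x\|+\|u\|)\|x-u\|,\qquad x,u\in C.$$
Since $S$ is Lipschitz and $\{\delta_k\}$ is bounded, induction on the power gives $\|T_kx-Tx\|\le M_2\delta_k(1+\|x\|)$. Thus $x^{k+1}$ lies within $M_2\alpha_k\delta_k(1+\|x^k\|)$ of $x^k-\alpha_kd(x^k)$. Using (3.6) and $V_z\ge\frac12\|\cdot-z\|^2$, we get
$$1+V_z(x^{k+1})\le(1+M_3\alpha_k\delta_k)\big(1+V_z(x^k)\big)-\kappa\alpha_k\|d(x^k)\|^2.$$
As $\sum_k\alpha_k\delta_k<\infty$, the sequence $V_z(x^k)$ converges, $\{x^k\}$ is bounded, and $\sum_k\alpha_k\|d(x^k)\|^2<\infty$.

Because $\sum_k\alpha_k=\infty$, some subsequence of $\{x^k\}$ tends to a point $\hat z$ with $d(\hat z)=0$. By Proposition 3.1, $e(\hat z)=0$. Hence $\hat z$ is a solution and $V_{\hat z}(\hat z)=0$. The convergent sequence $V_{\hat z}(x^k)$ therefore tends to zero, and $x^k\to\hat z$. The last assertion follows from Proposition 3.2. □

### 3.2. Sharpness of the threshold

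Let $\alpha\in(0,1]$. Call $(p,\alpha)$ *admissible* if there is $\ell_0>0$ such that Algorithm 3.1, with $C_k=C$ and $\alpha_k=\alpha$, converges to a solution whenever Conditions 2.1 and 2.2 hold and $\tau L\le\ell_0$.

**Corollary 3.1.**

(i) *The pair $(p,\alpha)$ is admissible if $\alpha<\alpha^*$, and is not admissible if $\alpha>\alpha^*$.*

(ii) *The pair $(s^m,\alpha)$ is admissible if and only if $\alpha<1-1/m$.*

(iii) *The restarted averaging method $x^{k+1}=\frac1m(Sx^k+\dots+S^mx^k)$ is admissible if and only if $m\ge8$.*

*Proof.* In (iii) we have $\alpha=1$ and $\alpha^*=\frac{4(m-1)}{3(m+1)}$, which exceeds $1$ exactly when $m\ge8$. So all the positive statements follow from Theorem 3.1.

For the negative statements we use Byrne's rotation [8, Example 4.1]. Let $C=\mathbb R^2=\mathbb C$ and $Bx=-iax$, with $a>0$ small. One iteration multiplies $x$ by $\omega=1-\alpha+\alpha p(1+ia)$, and
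$$|\omega|^2=1+\alpha\,p'(1)^2(\alpha-\alpha^*)a^2+O(a^4).$$
This proves (i). Two equality cases remain. For $p(s)=s^m$ and $\alpha=1-1/m$,
$$|\omega|^2=1+\Big[\alpha^2\binom m2+2\alpha(1-\alpha)\binom m4\Big]a^4+O(a^6).$$
For $m=7$ in (iii),
$$\omega=\big(1-8a^2+8a^4-\tfrac87a^6\big)+i\big(4a-10a^3+4a^5-\tfrac17a^7\big),\qquad|\omega|^2=1+\tfrac{12}7a^6+O(a^8).$$
In both cases $|\omega|>1$ for all small $a$. □

We do not decide the case $\alpha=\alpha^*$ for general $p$.

The order $\tau L=O(1/m)$ in (3.12) is also necessary. For $m\ge5$ and $a=\tan(2\pi/m)$, the number $(1+ia)^m$ is real and larger than $1$, so the relaxed iteration of $S^m$ diverges for every $\alpha$.

**Remark 3.2.** Theorem 3.1 does not follow from the monotonicity of the normal cone alone. On $\mathbb C$, let $Bx=i\ell x$ and replace $P_C$ by the resolvent of the monotone mapping $x\mapsto-iax$, where $0<a<\ell$. Then $S$ becomes multiplication by
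$$\sigma=\frac{1-i\ell}{1-ia}=1+\frac{(\ell-a)(a-i)}{1+a^2}.$$
For $a$ close to $\ell$ we have $\operatorname{Re}p(\sigma)>1$. In that setting the iteration therefore fails for every choice of $p$, $\alpha$ and $\ell$.

## 4. The anchored two-step algorithm

We now remove the restriction on $\tau$ and obtain the optimal rate. The next algorithm also uses only values of $S$ and convex combinations.

**Algorithm 4.1. The anchored two-step algorithm**

**Step 0:** Choose $x^{-1}\in C$, any $\tau>0$, and $\theta\in(0,1/\Lambda)$. Let $x^0=Sx^{-1}$ and $k=0$. Write $t_k=1+k\theta$ and $\beta_k=\theta/t_{k+1}$.

**Step 1:** Compute
$$u^k=\beta_kx^0+(1-\beta_k)\big((1-\theta)x^k+\theta Sx^k\big),\tag{4.1}$$
$$x^{k+1}=\frac{\beta_kx^0+(1-\beta_k)x^k+\theta Su^k}{1+\theta}.\tag{4.2}$$

**Step 2:** Increase $k$ by one and repeat Step 1.

### 4.1. Convergence of the anchored two-step algorithm

For the analysis we translate the space so that $x^0=0$. Put $v^k=x^{k+1}-Su^k$. When $k$ is fixed, we write $t,t',x,x',u,v$ for $t_k,t_{k+1},x^k,x^{k+1},u^k,v^k$. Since $1-\beta_k=t/t'$, the algorithm gives

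$$t'u=t\,(x-\theta e(x)),\qquad t'x'=tx-\theta t'v,\qquad t'v=\frac{tx-t'Su}{1+\theta}.\tag{4.3}$$

The key observation is that $x^k$ lies in the shrunken set $(1-1/t_k)C$. These sets increase and epi-converge to $C$, like the perturbed sets of [3, 8], although no projection onto them is computed.

**Lemma 4.1.** *For each $k$ there is $\bar x^k\in C$ with $t_kx^k=(t_k-1)\bar x^k$. Moreover,*
$$c^k:=x^k-\frac{t_{k+1}}{t_k}\,v^k\in C.$$

*Proof.* Take $\bar x^0=0$. If $tx=(t-1)\bar x$ with $\bar x\in C$, then (4.3) gives
$$t'x'=\frac{(t-1)\bar x+\theta t'\,Su}{1+\theta},\qquad t\,c^k=\frac{\theta(t-1)\bar x+t'\,Su}{1+\theta}.$$
The coefficients of $\bar x$ and $Su$ are non-negative. Since $t'=t+\theta$, they sum to $t'-1$ in the first expression and to $t$ in the second. □

As $D(\cdot\,;q)$ is affine, it follows that

$$t_kD(x^k;q)=D(0;q)+(t_k-1)D(\bar x^k;q),\qquad\forall q\in C.\tag{4.4}$$

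Define the potential
$$W_k:=t_k^2\,g(x^k)+t_k\langle Bx^k,x^k\rangle.$$

**Proposition 4.1.** *For all $k\ge0$,*

$$W_{k+1}\le W_k-\tfrac12(\theta^{-2}-\Lambda^2)\,t_{k+1}^2\|x^{k+1}-u^k\|^2.\tag{4.5}$$

*Proof.* By (4.3),
$$t(x'-x)=-\theta(x'+t'v),\qquad t'(x'-x)=-\theta(x+t'v).$$
Monotonicity therefore gives
$$0\le\frac{tt'}\theta\langle Bx'-Bx,x'-x\rangle=-t'\langle Bx',x'+t'v\rangle+t\langle Bx,x+t'v\rangle.$$
Write $c=c^k$, so that $t(x-c)=t'v$. Adding the last expression to $W_{k+1}-W_k$, we obtain
$$W_{k+1}-W_k\le t'^2\Big[g(x')-\langle Bx',v\rangle+\tfrac12\|v\|^2\Big]-t^2\Big[g(x)-\langle Bx,x-c\rangle+\tfrac12\|x-c\|^2\Big].$$

Since $v=x'-Su$, Lemma 2.1(iv) and (i) show that the first bracket equals
$$\tfrac12\|Sx'-Su\|^2+D(Su;x')\le\tfrac12\Lambda^2\|x'-u\|^2.$$
Since $c\in C$, Lemma 2.1(iv) and (2.1) show that the second bracket is at least $\frac12\|Sx-c\|^2$. Finally, by (4.3),
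$$t(Sx-c)=t'v-te(x)=\frac{t'}\theta(u-x').$$
This proves (4.5). □

**Proposition 4.2.** *For all $z\in\mathrm{Sol}(F,C)$ and $k\ge0$,*

$$\|t_ke(x^k)+z\|^2+2t_k(t_k-1)D(\bar x^k;x^k)\le2W_k+\|z\|^2\le\Lambda^4\|x^{-1}-z\|^2.\tag{4.6}$$

*Proof.* We have $\langle\nu(x),x\rangle=D(0;x)-D(x;x)$. By Lemma 2.1(ii), $\langle e(x),x\rangle\ge\langle e(x),z\rangle-D(x;x)$. Subtracting gives
$$\langle Bx,x\rangle\ge\langle e(x),z\rangle-D(0;x).$$
Together with $g(x)=\frac12\|e(x)\|^2+D(x;x)$, this yields
$$W_k\ge\tfrac12t^2\|e(x)\|^2+t\langle e(x),z\rangle+t\big(tD(x;x)-D(0;x)\big).$$
By (4.4), this is the first inequality.

For the second, note that $W_k\le W_0=g(x^0)$ by Proposition 4.1. Furthermore,
$$\begin{aligned}g(x^0)&=\langle Bx^0-Bz,e(x^0)\rangle-\tfrac12\|e(x^0)\|^2+D(x^0;z)-D(Sx^0;z)\\&\le\tfrac12\ell^2\|z\|^2+D(x^0;z).\end{aligned}$$
Thus $2W_k+\|z\|^2\le\Lambda^2\big(\|x^0-z\|^2+2D(x^0;z)\big)$. Since $x^0=Sx^{-1}$, Lemma 2.1(i) bounds the expression in parentheses by $\Lambda^2\|x^{-1}-z\|^2$. □

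We state the second main result in the original coordinates.

**Theorem 4.1.** *Assume Conditions 2.1 and 2.2. Let $\tau>0$ be arbitrary, $\Lambda=\sqrt{1+\tau^2L^2}$ and $0<\theta<1/\Lambda$. Let $R$ be the distance from $x^{-1}$ to $\mathrm{Sol}(F,C)$. Then Algorithm 4.1 satisfies*

$$\|x^k-Sx^k\|\le\frac{\Lambda(1+\Lambda)\,R}{1+k\theta},\qquad k\ge0.\tag{4.7}$$

*Moreover, $\{x^k\}$ converges to the unique minimizer over $\mathrm{Sol}(F,C)$ of*
$$z\mapsto\tfrac12\|z-x^0\|^2+\tau\langle F(z),z-x^0\rangle.$$

*Proof.* Again let $x^0=0$. Let $z$ be the solution nearest to $x^{-1}$. Then $\|z\|=\|Sx^{-1}-Sz\|\le\Lambda R$, and (4.6) gives $\|t_ke(x^k)+z\|\le\Lambda^2R$. This proves (4.7).

By (4.6), $W_k$ is bounded below. So (4.5) implies $t_{k+1}\|x^{k+1}-u^k\|\to0$, and hence

$$t_{k+1}\|v^k-e(x^{k+1})\|=t_{k+1}\|Sx^{k+1}-Su^k\|\to0.\tag{4.8}$$

With (4.7), this shows that $\{t_{k+1}v^k\}$ is bounded. By (4.3), $t_kx^k=-\theta\sum_{j<k}t_{j+1}v^j$, so $\{x^k\}$ is bounded too. By (4.7), all its cluster points are solutions.

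Let $z^*$ be given by Lemma 2.2 with $a=0$. This is the minimizer in the statement. Put
$$r_k=\|x^k-z^*\|^2,\qquad s_k=-\langle z^*+t_{k+1}v^k,\,x^{k+1}-z^*\rangle.$$
Lemma 2.1(ii) and (4.4) give
$$-t_k\langle e(x^k),x^k-z^*\rangle\le D(0;x^k)+(t_k-1)D(\bar x^k;x^k)-D(0;z^*).$$
The middle term is $O(1/t_k)$ by (4.6). Using (4.8), we get
$$s_k\le D(0;x^{k+1})-D(0;z^*)-\langle z^*,x^{k+1}-z^*\rangle+o(1).$$
The function $D(0;\cdot)$ is continuous on $C$, and all cluster points of the bounded sequence $\{x^k\}$ are solutions. Hence (2.2) implies $\limsup_ks_k\le0$.

By (4.3), $t'(x'-z^*)=t(x-z^*)-\theta(z^*+t'v)$. Take the inner product with $x'-z^*$ and use $2\langle x-z^*,x'-z^*\rangle\le r_k+r_{k+1}$. We obtain $t_{k+2}r_{k+1}\le t_kr_k+2\theta s_k$. With $\pi_k=t_kt_{k+1}$, this reads
$$\pi_{k+1}r_{k+1}\le\pi_kr_k+(\pi_{k+1}-\pi_k)s_k.$$
Since $\pi_k$ increases to infinity and $\limsup_ks_k\le0$, summation gives $r_k\to0$. □

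**Remark 4.1.** Computing $x^k$ takes $2k+1$ evaluations of $S$. For $\tau=1/L$ and $\theta=0.7$, the bound (4.7) is at most $5R/(k+1)$.

The same order holds for the normal cone residual at $y^k=Sx^k$. Indeed, $\nu(x^k)$ belongs to the normal cone $N_C(y^k)$, and $By^k+\nu(x^k)=(I-B)x^k-(I-B)y^k$. Therefore
$$\operatorname{dist}\big(0,F(y^k)+N_C(y^k)\big)\le\frac\Lambda\tau\,\|x^k-Sx^k\|.$$

**Remark 4.2 (Optimality).** We use the following known lower bound [15], [21, Section 3]. There is an absolute constant $c>0$ such that, for every deterministic method using $N\ge1$ evaluations of $F$ in sufficiently high dimension, there is an affine, monotone, $L$-Lipschitz $F$ with a zero within distance $R$ of the starting point for which the output $x$ satisfies $\|F(x)\|\ge cLR/N$.

For $C=\mathbb R^n$ we have $x-Sx=\tau F(x)$, so this reads $\|x-Sx\|\ge c\,\tau LR/N$. Combining it with Theorem 4.1, for each fixed value of $\tau L$ the best dimension-free deterministic bound on the residual is of order $R/N$. This is so whether a method may use $F$ and $P_C$ separately or only through $S$. We do not claim that the dependence of (4.7) on $\tau L$ is optimal.
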